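# The Worst Case of the Cottle–Dantzig Algorithm for Vertical Block *P*-Matrices with Separated Block Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many pivots the complementary pivot algorithm of Cottle and Dantzig can take on a nondegenerate vertical generalized linear complementarity problem with block sizes $m_1\ge\dots\ge m_n$. Let $\Pi=2(m_1+m_2)\cdot 2(m_3+m_4)\cdots$, with a last factor $m_n+1$ when $n$ is odd. If every ratio $m_{j+2}/m_j$ is at most $\rho\le 1/3$, the worst case is $e^{O(n\rho)}\Pi$, both over vertical block *P*-matrices and over all vertical block matrices. For two blocks it is exactly $\Pi$. For arbitrary block sizes it is within a factor $2^{n/2}$ of $\Pi$. We obtain corresponding results for the largest number of solutions of a nondegenerate problem.

## Keywords

Complementarity Problems, *P*-Matrix, Cottle–Dantzig Algorithm, Worst-Case Analysis, Upper Bound Theorem

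## 1. Introduction

Let $N$ be an $m\times n$ vertical block matrix of type $(m_1,\dots,m_n)$ and let $q\in\mathbb R^m$. The vertical generalized linear complementarity problem VGLCP$(q,N)$ asks for $w$ and $z$ with

$$w=Nz+q,\qquad w\ge0,\quad z\ge0,\qquad z_j\prod_{i=1}^{m_j}w^j_i=0\quad(j=1,\dots,n).\tag{1}$$

When every $m_j=1$, this is the ordinary linear complementarity problem.

Cottle and Dantzig [1] introduced (1) and extended Lemke's algorithm [2] to it. This extension is what we call the Cottle–Dantzig algorithm. Habetler and Szanc [3] proved that (1) has a unique solution when $N$ is a vertical block *P*-matrix. Applications include mixed lubrication [4] and the choice of technology [5].

Lemke's algorithm can cycle on degenerate problems [6]. For this reason Ebiefung, Habetler, Kostreva and Szanc [7] proposed a direct algorithm for the *P*-matrix case. They proved that it uses each of the $\prod_j(m_j+1)$ related basic matrices at most once, and suggested using it to study how the solution responds to changes in the data.

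Their comparison of the two algorithms, and their suggestion, lead to the same question. *How many of the related basic matrices can be needed as $q$ moves along a line?* We will see that this number is the worst-case pivot count of the Cottle–Dantzig algorithm on *P*-matrices.

For square matrices, Murty [8] showed that all $2^n$ can be needed. For larger blocks we know of two general upper bounds. One is $\prod_j(m_j+1)$. The other is $O(m^{\lceil n/2\rceil})$ for fixed $n$; it follows from McMullen's upper bound theorem [9] and ignores the individual block sizes. In a closely related setting, Sanyal [10] used a topological obstruction to show that certain projections of products of simplices must lose at least one vertex.

In this paper we order the blocks so that $m_1\ge\dots\ge m_n$ and show that the governing quantity is

$$\Pi=2(m_1+m_2)\cdot2(m_3+m_4)\cdots,\tag{2}$$

with a last factor $m_n+1$ when $n$ is odd. The worst case is always within a factor $2^{n/2}$ of $\Pi$. It is $(1+o(1))\Pi$ whenever $n\max_j m_{j+2}/m_j\to0$. In that range we therefore obtain the leading constant as well as the order, and *P*-matrices are asymptotically as bad as arbitrary matrices.

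Our upper bound builds on three known ideas: the stresses of Kalai, Nevo and Novik [11], the parity argument of van Kampen [12], and anisotropy in characteristic two, due to Papadakis and Petrotou [13]. The last two also appear together in [14, Section 8], where the top faces of a complex with vanishing van Kampen class are bounded. Lemma 2 below is a block version of that kind of obstruction, and we prove it directly.

Our examples build on repeated folding, as in deformed products [15] and maxout networks [16] [17]. Plain folding produces triangular matrices and gives a factor $2(m_1+1)$ for the first pair of blocks. To approach $2(m_1+m_2)$ we make the two blocks of each pair depend on each other. Over all pairs this gains a factor of up to $2^{n/2}$.

Section 2 fixes the notation. Section 3 describes the algorithm and proves the bounds. Section 4 discusses what remains open.

## 2. Notation and Definitions

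We write $[n]=\{1,\dots,n\}$, and $e$ for a vector of ones.

**Definition 1.** A *vertical block matrix* of type $(m_1,\dots,m_n)$ has $n$ columns, and its rows are divided into blocks of sizes $m_j\ge1$, with $m=\sum_j m_j$. Taking one row from each block gives a *representative submatrix*. The matrix is a *vertical block P-matrix* if all principal minors of all representative submatrices are positive.

It is convenient to treat the $m_j+1$ variables $z_j,w^j_1,\dots,w^j_{m_j}$ alike.

**Definition 2.** A *system* of type $(m_1,\dots,m_n)$ with $p\ge0$ parameters consists of $n$ blocks of affine functions $f^j_0,\dots,f^j_{m_j}$ on $\mathbb R^{n+p}$. For $T\subseteq[n]$ let
$$X_T=\prod_{j\in T}\{0,\dots,m_j\}.$$
A *selection* $s\in X_{[n]}$ chooses one function $f^j_{s_j}$ from each block. It is *exposed* if the chosen functions have linearly independent gradients and there is a point at which they vanish while all other functions are positive. Such a point is a *witness*.

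Problem (1) gives a system with $p=0$, $f^j_0=z_j$ and $f^j_i=w^j_i$. A selection then lists the nonbasic variables of a related basic matrix of [7]. The determinant of its gradients is a principal minor of a representative submatrix, the empty minor being 1.

**Definition 3.** As in [7], $N$ is *nondegenerate* if all these determinants are nonzero, and $q$ is *nondegenerate* if at most $n$ of the variables $(w,z)$ vanish for any $z$. When both hold, the solutions of (1) correspond one-to-one to the exposed selections.

**Definition 4.** A *P-system* is a system in variables $(z_1,\dots,z_n,t)$ in which every selection has a positive Jacobian determinant with respect to $z$. A *test block* for it is one further block of affine functions of the same variables. Adding a test block gives a system with $n+1$ blocks and no parameter, called the *tested system*.

We will use three elementary facts.

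- Sufficiently small changes of the coefficients preserve exposed selections and preserve *P*-systems.
- So does *padding*, which enlarges a block by $f+1$, where $f$ is one of its functions.
- In a *P*-system we may take the $f^j_0$ as the coordinates $z_j$. The other functions then read $w=Nz+q+td$, where $N$ is a vertical block *P*-matrix.

**Definition 5.** A word $x\in X_{[n]}$ is *$p$-admissible* if, for every $j$, at most $(j+p)/2$ of the entries $x_1,\dots,x_j$ are $\ge2$. The number of $p$-admissible words is denoted by $B_p(m_1,\dots,m_n)$.

**Definition 6.** Let $m_1\ge\dots\ge m_n$ and $\nu=\lceil n/2\rceil$. For $k\in[\nu]$ put $\mu_k=m_{2k-1}+m_{2k}$, except that $\mu_\nu=m_n+1$ when $n$ is odd. Then
$$\Pi=2^{\lfloor n/2\rfloor}\mu_1\cdots\mu_\nu .$$
Put $\rho=\max_{1\le j\le n-2}m_{j+2}/m_j$, with $\rho=0$ when $n\le2$.

## 3. The Algorithm and Its Worst Case

The algorithm follows edges of the polyhedron

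$$\{(z,t):\ w=Nz+q+te\ge0,\ z\ge0,\ t\ge0\}.\tag{3}$$

We assume that at most $n+1$ of the variables $(w,z,t)$ vanish at any point of (3). Lexicographic tie-breaking amounts to a perturbation of $q$ with this property, so our upper bounds also cover degenerate problems solved with that rule.

**Step 1:** If $q\ge0$, stop. Otherwise follow the ray $z=0$ from large $t$ down to its endpoint. This is the first pivot.

**Step 2:** If $t=0$, stop with a solution. Otherwise exactly one block has two zero variables. Increase the one that was zero on the edge just traversed, keeping the other $n$ zero variables at zero.

**Step 3:** If the resulting edge is unbounded, stop. Otherwise pivot to its other endpoint and return to Step 2.

The path never returns to a vertex [1]. For a given type, let $W$ be the largest number of pivots over all vertical block *P*-matrices and all $q$ satisfying our assumption. Let $W^*$ be the same maximum over all vertical block matrices.

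**Lemma 1.** *$W^*$ is at most the largest number of exposed selections in a one-parameter system of the given type. $W$ equals the largest number of exposed selections in a P-system of that type.*

**Proof:** Each pivot ends an edge of (3). In the relative interior of that edge, $t>0$ and exactly one variable of each block vanishes. Since (3) is simple, these variables form an exposed selection, and different edges give different selections. This proves both upper bounds.

Conversely, write a *P*-system as $w=Nz+q+td$. Perturb $d$ so that the solution of VGLCP$(d,N)$ has exactly $n$ zero variables. Give these the label 0 and take the corresponding functions as coordinates. Now $d>0$, and positive scaling of the rows makes $d=e$. Shift $t$ so that each exposed selection has a witness with $t>0$. Finally, perturb $q$ to satisfy our assumption on (3).

A point of the path with parameter $t$ solves VGLCP$(q+te,N)$, and this solution is unique [3]. Hence $t$ is injective along the path, and so it decreases strictly. A final unbounded edge is impossible because $t\ge0$. The path therefore reaches $t=0$ and passes through all the chosen witnesses. ∎

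Thus $W$ is also the largest number of complementary cones of a vertical block *P*-matrix whose interiors meet one line.

### 3.1. The Upper Bound

Let $\mathbb F$ be the field of rational functions over $\mathbb F_2$ in independent indeterminates $\theta^j_i$, one for each function of the system. For $\omega:X_T\to\mathbb F$, $j\in T$ and $b\in\{0,1\}$, define a function on $X_{T\setminus\{j\}}$ by

$$(\partial_j^b\omega)(s)=\sum_{i=0}^{m_j}(\theta^j_i)^b\,\omega(s,i).$$

Operators with different $j$ commute. We call $\omega$ a *stress* if $\partial_j^b\omega=0$ for all $j\in T$ and both $b$. The stresses form the space $\bigotimes_{j\in T}Z_j$, where

$$Z_j=\Big\{\varphi:\ \sum_i\varphi(i)=\sum_i\theta^j_i\varphi(i)=0\Big\}.$$

These two equations determine $\varphi(0)$ and $\varphi(1)$ from the other values. So a nonzero stress is nonzero on some word whose entries are all $\ge2$.

**Lemma 2.** *Let $|T|=r\ge1$, let vectors $a^j_i\in\mathbb R^d$ be given for $j\in T$ and $0\le i\le m_j$, and let $\omega\ne0$ be a stress on $X_T$. Suppose that whenever $\omega(s)\neq0$, the vectors $a^j_{s_j}$ are independent, and some linear functional $y_s$ vanishes on them and is positive on all the other vectors. Then $d\ge2r+1$.*

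**Proof:** Suppose not, and regard the vectors as lying in $\mathbb R^{2r}$. We identify a word with the set of labels it chooses. Put

$$\gamma(s,s')=\omega(s)\,\omega(s')\prod_{j\in T}\big(\theta^j_{s_j}+\theta^j_{s'_j}\big).$$

The function $\gamma$ is symmetric and vanishes unless $s$ and $s'$ are disjoint. Because $\omega$ is a stress,

$$\sum_{s_j=0}^{m_j}\gamma(s,s')=0\tag{4}$$

when $s'$ and the other entries of $s$ are fixed.

A *configuration* is any choice of vectors $a^j_i$ and one more vector $o$ in $\mathbb R^{2r}$. It is *generic* if every $2r$ of these vectors are independent. An ordered pair $(s,s')$ of disjoint words *covers* $o$ if

$$o=\sum_j\lambda_ja^j_{s_j}-\sum_j\lambda'_ja^j_{s'_j}\qquad\text{with all }\lambda_j,\lambda_j'>0 .$$

Let $\Delta$ be the sum of $\gamma(s,s')$ over the covering pairs.

*(a) $\Delta$ is the same for all generic configurations.* The maximal minors are distinct irreducible polynomials in the coordinates, so the set where two of them vanish has codimension two. Hence two generic configurations can be joined by a path on which minors vanish only finitely often, and one at a time.

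Consider a moment at which the minor of a set $Y$ of $2r$ labels changes sign. The dependence on $Y$ at that moment has full support, since otherwise a second minor would vanish. Its signs split $Y$ into two parts $Y^+$ and $Y^-$. For a label $x\notin Y$, Cramer's rule shows that the dependence on $Y\cup\{x\}$ splits $Y$ in this way just before and just after the moment, while $x$ changes sides.

A pair covers $o$ exactly when the dependence on $s\cup s'\cup\{o\}$ has the parts $s$ and $s'\cup\{o\}$. So a pair changes status exactly when these parts arise from $Y^+$ and $Y^-$ by adding one label.

If $o\notin Y$, the added label is $o$. Either no pair changes status, or the two pairs $(Y^+,Y^-)$ and $(Y^-,Y^+)$ do. Their contributions cancel in characteristic two.

If $o\in Y$, say $o\in Y^-$, the pairs that change have one of the forms
$$(Y^+\cup\{x\},\ Y^-\setminus\{o\})\qquad\text{or}\qquad(Y^+,\ (Y^-\setminus\{o\})\cup\{x\}).$$
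The size of $Y^+$ permits only one form. If any pair changes, then one word is fixed, the other lacks its entry in one block, and $x$ runs through all labels of that block not used by the fixed word. The total change is zero by (4) and symmetry.

*(b) $\Delta=0$.* Take the given vectors and $o=\sum a^j_i$. Then $y_s(o)>0$ whenever $\omega(s)\ne0$. Perturb to a generic configuration. The vectors of $s$ are independent, so $y_s$ can be adjusted to keep all its properties. If $(s,s')$ covered $o$, we would have $y_s(o)<0$. Hence every covering pair has $\omega(s)=0$.

*(c) $\Delta\ne0$.* Write $\mathbb R^{2r}$ as a sum of $r$ planes. Put $a^j_i=(1,i)$ in the $j$th plane, and let $o$ be $(0,1)$ in every plane. Each disjoint pair gives a basis in which all coordinates of $o$ are nonzero. It covers $o$ exactly when $s_j>s'_j$ for all $j$, and this persists under a small generic perturbation. Thus $\Delta=\beta(\omega,\omega)$, where $\beta=\bigotimes_j\beta_j$ and

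$$\beta_j(\varphi,\psi)=\sum_{i>i'}\varphi(i)\psi(i')(\theta^j_i+\theta^j_{i'}).$$

For $\varphi,\psi\in Z_j$ we have

$$\beta_j(\varphi,\psi)+\beta_j(\psi,\varphi)=\sum_{i,i'}\varphi(i)\psi(i')(\theta^j_i+\theta^j_{i'})=0,$$

$$\beta_j(\varphi,\varphi)=\sum_i\theta^j_i\varphi(i)\sum_{i'\ne i}\varphi(i')=\sum_i\theta^j_i\varphi(i)^2 .$$

So $\beta$ is symmetric on stresses, and $\omega\mapsto\beta(\omega,\omega)$ is additive. It follows that

$$\beta(\omega,\omega)=\sum_s\omega(s)^2\prod_{j\in T}\theta^j_{s_j},\tag{5}$$

because both sides are additive and they agree on pure tensors.

Clear denominators in (5). The square of a polynomial over $\mathbb F_2$ has only even exponents. Terms belonging to different $s$ therefore have different patterns of odd exponents and cannot cancel. Hence $\Delta\ne0$, contradicting (a) and (b). ∎

**Theorem 3.** *A system of type $(m_1,\dots,m_n)$ with $p$ parameters has at most $B_p(m_1,\dots,m_n)$ exposed selections.*

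**Proof:** For a word $x$, let $S=\{j:x_j\ge2\}$ and define a linear functional

$$L_x(\omega)=\Big(\prod_{j\notin S}\partial_j^{x_j}\,\omega\Big)(x|_S).$$

Suppose there are more exposed selections than admissible words. Then some $\omega\ne0$, supported on the exposed selections, satisfies $L_x(\omega)=0$ for all admissible $x$.

Start with $\omega_0=\omega$ and $S=\emptyset$, and do the following for $j=1,\dots,n$.

- If $\partial_j^b\omega_{j-1}\ne0$ for some $b$, put $\omega_j=\partial_j^b\omega_{j-1}$ and $x_j=b$.
- Otherwise put $\omega_j=\omega_{j-1}$ and add $j$ to $S$.

Each $\omega_j$ is nonzero and is supported on restrictions of exposed selections. By commutativity, it is annihilated by $\partial_i^0$ and $\partial_i^1$ for all $i\in S\cap[j]$.

Fix $j$ with $T=S\cap[j]\ne\emptyset$. Fix the entries in blocks $j+1,\dots,n$ at values for which $\omega_j$ is not identically zero. What remains is a nonzero stress on $X_T$.

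The affine functions on $\mathbb R^{n+p}$ form a space of dimension $n+p+1$. Pass to the quotient by the $n-j$ fixed functions, which are independent. The quotient has dimension $j+p+1$. A word in the support of our stress extends to an exposed selection containing the fixed functions. Its functions are therefore independent in the quotient, and evaluation at a witness supplies the functional required in Lemma 2. Consequently

$$2\,|S\cap[j]|\le j+p\qquad(j=1,\dots,n).$$

Finally, $\omega_n$ is a nonzero stress on $X_S$, or a nonzero scalar if $S$ is empty. Choose entries $x_j\ge2$, $j\in S$, at which it does not vanish. The completed word $x$ is admissible and $L_x(\omega)\neq0$, a contradiction. ∎

**Lemma 4.** *Let $m_1\ge\dots\ge m_n$. Then $B_1\le2^{\lfloor n/2\rfloor}\Pi$. If $\rho\le1/3$, then $B_1\le(1+\rho)^\nu\,\Pi$.*

**Proof:** If $n$ is odd, the last entry of a word has at most $\mu_\nu$ values. So it suffices to treat even $n$.

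Let $\kappa_k$ be the number of entries $\ge2$ among $x_{2k-1},x_{2k}$. This pair of entries has $4$ values with $\kappa_k=0$, has $2\mu_k-4$ values with $\kappa_k=1$, and has at most $(\mu_k-2)^2/4$ values with $\kappa_k=2$.

An admissible word satisfies $\kappa_1+\dots+\kappa_k\le k$ for all $k$. Hence there is an injection $\pi$ from $K=\{k:\kappa_k=2\}$ into $\{k:\kappa_k=0\}$ with $\pi(k)<k$.

The numbers $\xi_k=(\mu_k+2)/4$ are nonincreasing and at least 1. By the injection, every admissible word has $\prod_k\xi_k^{1-\kappa_k}\ge1$. Summing this weight over all words gives

$$B_1\le\prod_k\Big((\mu_k+2)+(2\mu_k-4)+\frac{(\mu_k-2)^2}{\mu_k+2}\Big)\le\prod_k4\mu_k=2^{n/2}\,\Pi .$$

For the second bound, the number of words with given $K$ and $\pi$ is at most

$$\Pi\prod_{k\in K}\frac{\mu_k^2/4}{2\mu_k}\cdot\frac{4}{2\mu_{\pi(k)}}\le\Pi\prod_{k\in K}\frac{\rho^{\,k-\pi(k)}}4 .$$

Summing over $K$ and $\pi$ gives
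$$B_1\le\Big(1+\frac{\rho}{4(1-\rho)}\Big)^{\nu}\Pi\le(1+\rho)^\nu\,\Pi.\qquad∎$$

### 3.2. The Construction

We add blocks two at a time, starting with the smallest. The test block of one stage supplies rows for the next.

**Lemma 5.** *Let $P_1,\dots,P_\ell$, $\ell\ge2$, be points of the plane. Let $\phi_i$ be affine functions with $\phi_i(P_i)=0$ and $\phi_i(P_{i'})>0$ for $i'\ne i$. Suppose a P-system has $E$ exposed selections and an affine map to the plane with the following property. For each of these selections there is an $i$ such that a witness maps to $P_i$, and the line on which the selected functions vanish maps onto the line $\phi_i=0$.*

*Then some test block of $\ell$ functions gives a tested system with at least $2E$ exposed selections.*

**Proof:** The $P_i$ are the vertices of their convex hull $Q$. If $\ell\ge3$, let $h_1,\dots,h_\ell\ge0$ be the inequalities of the edges of $Q$. If $\ell=2$, let $h_1=0$ be the line through $P_1,P_2$, and put $h_2=-h_1$.

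Exactly two of these functions vanish at $P_i$. The line $\phi_i=0$ meets $Q$ only at $P_i$, so along this line the two functions have nonzero slopes of opposite signs.

Use the pullbacks of $h_1+\delta,\dots,h_\ell+\delta$ as the test block, with $\delta>0$ small. On each side of a witness, one of the two functions reaches zero while all other unselected functions are positive. Each of the $E$ selections thus has two exposed extensions. ∎

**Lemma 6.** *For all $m_1,m_2\ge1$ and $\ell=m_1+m_2$, there is a P-system of type $(m_1,m_2)$ with at least $2\ell$ exposed selections. It has a test block of $\ell$ functions for which the tested system has at least $4\ell$ exposed selections.*

**Proof:** For type $(1,1)$ use variables $(u,v,t)$, the blocks $\{u\pm t\}$ and $\{v\pm(u-1)\}$, and the test block $\{v-\frac14,\ \frac34-v\}$. All Jacobians equal 1. The eight points with $u=|t|$, $v=|u-1|$ and $v\in\{\frac14,\frac34\}$ expose all eight triples.

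We now add one function to a prescribed block of the *P*-system and one to the test block, and gain four exposed triples. We maintain the following condition: for each of the two blocks of the *P*-system, some two exposed triples differ only in that block.

By symmetry, suppose that the first block is to grow. Choose exposed triples $(a,b,g)$ and $(a,\tilde b,g)$. Add

$$a'=a+2\varepsilon g-3\delta\quad\text{to the first block},\qquad g'=a+\varepsilon g-2\delta\quad\text{to the test block}.$$

Choose $\varepsilon>0$ so small that the Jacobians stay positive, and then choose $\delta>0$ sufficiently small.

The line $a=g=0$ contains at most two vertices of the polyhedron where all the old functions are nonnegative. So at the witness of any other exposed triple we have $a+\varepsilon g>0$, and that triple stays exposed.

Near the witness of $(a,b,g)$, use $a,b,g$ as coordinates. The three points with $b=0$ and

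$$(a,\varepsilon g)=(0,2\delta),\quad(\delta,\delta),\quad(3\delta,0)$$

expose $(a,b,g')$, $(a',b,g')$ and $(a',b,g)$. The same holds with $\tilde b$. Two triples have been replaced by six, and these six satisfy the maintained condition.

Induction gives $4\ell$ exposed triples. Each restricts to an exposed pair of the *P*-system. A pair has at most two exposed extensions, again because a line contains at most two vertices. ∎

**Lemma 7.** *Suppose a P-system with a test block $g_1,\dots,g_\ell$ has a tested system with $F$ exposed selections. Let $r,r'\ge0$ and $\ell'=r+r'\ge2$. Then one can add two variables and two blocks, with $\ell+r$ and $\ell+r'$ functions, to obtain a P-system with at least $\ell'F$ exposed selections. It has a test block of $\ell'$ functions whose tested system has at least $2\ell'F$ exposed selections.*

*If $r'=0$, the first new block needs only $r$ functions.*

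**Proof:** Put $R=r'+1$. Let $(s,\alpha)$ be exposed in the tested system, where $\alpha$ is the label in the test block. The functions of $s$ vanish on a line, along which $g_\alpha$ is not constant. On a short open interval of this line around the witness, the other functions of the *P*-system are positive and $g_\alpha$ is the unique smallest test function.

Multiply the test block by a large constant. Then on each of these $F$ intervals, $g_\alpha$ takes every value in $[-R-r,\,R]$.

Introduce variables $u,v$ and the two blocks

$$\{u+g_\alpha-R:\ \alpha\in[\ell]\}\ \cup\ \{u-2iv+i^2:\ R<i\le R+r\},$$

$$\{v+g_\alpha:\ \alpha\in[\ell]\}\ \cup\ \{v-\varepsilon(2iu-i^2):\ 1\le i\le r'\}.$$

The old functions do not involve $u$ or $v$. Each new Jacobian is therefore an old one multiplied by $1$ or by a number $1-4\varepsilon ii'$. For small $\varepsilon>0$ we have a *P*-system.

Each $(s,\alpha)$ gives witnesses of two kinds.

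*First kind.* For $R<i\le R+r$, take $g_\alpha=-i$ and $(u,v)=(i^2,i)$. The functions $u-2iv+i^2$ and $v+g_\alpha$ vanish. The other functions of the first block either equal $(i-i')^2>0$ or are at least $i^2-i-R>0$. Those of the second block are positive because $g_\alpha$ is the unique minimum and $\varepsilon$ is small.

*Second kind.* For $1\le i\le r'$, take $g_\alpha=R-i$ and $(u,v)=(i,\varepsilon i^2)$. The functions $u+g_\alpha-R$ and $v-\varepsilon(2iu-i^2)$ vanish. The other functions of the second block either equal $\varepsilon(i-i')^2>0$ or are at least $R-i>0$. Those of the first block are positive because $g_\alpha$ is the unique minimum and $\varepsilon$ is small.

The resulting $\ell'F$ selections are distinct, since each determines $s$, $\alpha$ and $i$.

The witnesses project to $\ell'$ points of the $(u,v)$-plane. These points, together with the $\ell'$ functions indexed by $i$, satisfy the hypotheses of Lemma 5. That lemma supplies the test block.

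If $r'=0$, the functions $u+g_\alpha-R$ are never selected above and may be omitted. ∎

### 3.3. The Main Results

**Theorem 8.** *Let $m_1\ge\dots\ge m_n\ge1$.*

*(a) For every such type,*
$$2^{-\lfloor n/2\rfloor}\,\Pi\ \le\ 2^{\lfloor n/2\rfloor}\prod_{k=1}^{\nu}(m_{2k-1}+1)\ \le\ W\ \le\ W^*\ \le\ 2^{\lfloor n/2\rfloor}\,\Pi .$$

*(b) If $\rho\le1/3$, then*
$$(1-2\rho)^\nu\,\Pi\ \le\ W\ \le\ W^*\ \le\ (1+\rho)^\nu\,\Pi .$$

*In particular, $W=W^*=2(m_1+m_2)$ when $n=2$.*

**Proof:** The upper bounds follow from Lemma 1, Theorem 3 and Lemma 4.

For the lower bounds, consider integers $\ell_1,\dots,\ell_\nu\ge2$ such that $\ell_\nu\le\mu_\nu$ and, for $k<\nu$,

$$\ell_{k+1}\le m_{2k}+1,\qquad \ell_k\le\max\{m_{2k-1}+1,\ \mu_k+2-2\ell_{k+1}\}.\tag{6}$$

We claim that some *P*-system of the given type has at least

$$2^{\lfloor n/2\rfloor}\,\ell_1\cdots\ell_\nu\tag{7}$$

exposed selections, and that a test block of $\ell_1$ functions gives at least twice the number (7).

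If $n$ is even, begin with Lemma 6, for block sizes at most $m_{n-1}$ and $m_n$ whose sum is $\ell_\nu$. If $n$ is odd, begin with the single block $\{u-2it+i^2:i\in[\ell_\nu]\}$, and apply Lemma 5 to its witnesses $(t,u)=(i,i^2)$.

For $k=\nu-1,\dots,1$, apply Lemma 7 with $\ell=\ell_{k+1}$ and $\ell'=\ell_k$ to create blocks $2k-1$ and $2k$. If $\ell_k\le m_{2k-1}+1$, take $r'=0$. Otherwise (6) lets us write $\ell_k=r+r'$ with
$$0\le r\le m_{2k-1}+1-\ell_{k+1},\qquad 0\le r'\le m_{2k}+1-\ell_{k+1}.$$
Each application multiplies the count by $2\ell_k$. Padding the blocks proves the claim. By Lemma 1, (7) is a lower bound for $W$.

For (a), take $\ell_k=m_{2k-1}+1$. Then (6) holds and $\ell_k\ge\mu_k/2$. When $n$ is odd, $\ell_\nu=\mu_\nu$.

For (b), put $m_0=\infty$ and take

$$\ell_k=\min\{m_{2k-2}+1,\ \mu_k+2-2\mu_{k+1}\}\quad(k<\nu),\qquad \ell_\nu=\min\{m_{2\nu-2}+1,\ \mu_\nu\}.\tag{8}$$

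Since $\ell_k\le\mu_k$ for all $k$, conditions (6) hold.

For $k<\nu$ we have $\mu_{k+1}-1\le\rho\mu_k$, and so
$$\mu_k+2-2\mu_{k+1}\ge(1-2\rho)\mu_k .$$
Also $\rho\le1/3$ gives $\mu_k\ge2\mu_{k+1}$. (For an unpaired last block, use $\mu_k\ge3m_n+1$.) Hence every $\ell_k\ge2$.

Finally, $m_{2k-1}\le m_{2k-2}$, and $m_{2k}\le\rho\,m_{2k-2}$ whenever both of these blocks are present. Thus $m_{2k-2}+1\ge\mu_k/(1+\rho)$. It follows that $\ell_k\ge(1-2\rho)\mu_k$ for every $k$, and (7) gives (b). ∎

The same arguments count solutions. We number the largest block 0, and $\Pi$ and $\nu$ still refer to $(m_1,\dots,m_n)$.

**Theorem 9.** *Let $n\ge1$ and $m_0\ge m_1\ge\dots\ge m_n$. Let $\Sigma$ be the largest number of solutions of a problem of type $(m_0,\dots,m_n)$ with $N$ and $q$ nondegenerate. Then*
$$2^{-\lfloor n/2\rfloor}\le\frac{\Sigma}{2\Pi}\le2^{\lfloor n/2\rfloor}.$$
*If $0\le\sigma\le1/3$ and $m_{j+2}\le\sigma m_j$ for $0\le j\le n-2$, then*
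$$(1-2\sigma)^\nu\le\frac{\Sigma}{2\Pi}\le(1+\sigma)^\nu .$$

**Proof:** A 0-admissible word is an entry 0 or 1 followed by a 1-admissible word. Theorem 3 therefore gives $\Sigma\le2B_1(m_1,\dots,m_n)$, and Lemma 4 applies.

For the lower bounds, repeat the proof of Theorem 8, using the actual value of $m_0$ in (8) and $\sigma$ in place of $\rho$. Both choices give $\ell_1\le m_0+1$. Pad the final test block to $m_0+1$ functions, perturb the tested system to general position, and take one function from each block as a coordinate. The result has the form (1) with $N$ and $q$ nondegenerate. Its number of solutions is at least twice (7). ∎

For very small blocks, the upper bound of Theorem 8(a) can exceed $\prod_j(m_j+1)$. The next bound covers that case. Its proof combines McMullen's count of vertices by index [9] with a dimension count in the spirit of Stanley [18] and of Alon and Kalai [19].

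**Theorem 10.** *For every type,*
$$W^*\le2^{n+1}\sqrt{(m+2n+2)\,m_1\cdots m_n}.$$

**Proof:** Take a one-parameter system and fix a witness for each exposed selection. Add the $n+2$ inequalities of a simplex containing these witnesses in its interior. After a small perturbation, the $M=m+2n+2$ inequalities define a simple polytope, and each exposed selection $s$ defines an edge.

Choose a linear function $c$ with distinct values at the vertices, and let $x_s$ be the lower endpoint of this edge. At most two selections vanish at a vertex. After discarding at most half of the exposed selections, we may assume that the $x_s$ are distinct.

Let $h_s$ be the additional function vanishing at $x_s$. Then

$$c-c(x_s)=\alpha_0h_s+\sum_j\alpha_jf^j_{s_j},\qquad\alpha_0>0,\quad\alpha_j\ne0 .$$

Put $S(s)=\{j:\alpha_j<0\}$. For any other retained selection $s'$, this identity shows:

- if $s'$ agrees with $s$ on $S(s)$, then $c(x_{s'})>c(x_s)$;
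- if $s'$ agrees with $s$ outside $S(s)$ and $h_{s'}=h_s$, then $c(x_{s'})<c(x_s)$.

By triangularity, the indicator functions of "agrees with $s$ on $S(s)$" are linearly independent on $X_{[n]}$. For each fixed value of $h_s$, so are the indicator functions of "agrees with $s$ outside $S(s)$".

Write $m_S=\prod_{j\in S}m_j$, and let $\mathcal D$ be a family of sets closed under taking subsets. The real functions on $X_{[n]}$ that depend only on the entries in some $S\in\mathcal D$ span a space of dimension at most $\sum_{S\in\mathcal D}m_S$. Indeed, this space is spanned by the products $\prod_{j\in S}\mathbf 1[s_j=i_j]$ with $S\in\mathcal D$ and all $i_j\ge1$.

Take $\mathcal D=\{S:m_S\le M\,m_{[n]\setminus S}\}$. Both $\mathcal D$ and the family of complements of its nonmembers are closed under taking subsets. Use the first kind of indicator when $S(s)\in\mathcal D$, and the second kind otherwise. The number of retained selections is at most

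$$\sum_{S\subseteq[n]}\min\{m_S,\ M\,m_{[n]\setminus S}\}\le2^n\sqrt{M\,m_1\cdots m_n}.$$

Lemma 1 completes the proof. ∎

## 4. Discussion and Conclusions

For a square *P*-matrix, a line can cross every complementary cone. With larger blocks it can cross only a small part of them. For two blocks, the exact maximum is $2(m_1+m_2)$ of the $(m_1+1)(m_2+1)$ cones. Type $(2,2)$ gives eight of nine, the count found by Sanyal [10] for plane projections of a product of two triangles. When every $m_j=2$, so that each block offers three alternatives, Theorems 8 and 10 place the maximum between $6^{n/2}$ and $O(\sqrt n\,8^{n/2})$, out of $9^{n/2}$ cones.

Triangular matrices, which suffice in Murty's example, already fall short for two blocks. Suppose that block $A$ does not involve $z_B$. Then $z_A(t)$ is convex, and its selected function changes at most $m_A$ times. The variable $z_B(t)$ is the maximum of $m_B+1$ functions, any two of which differ by a convex or concave function. Its sequence of selected functions therefore contains no alternation of length four, and so it changes at most $2m_B$ times [20]. The total is at most $2m_1+m_2+1$ pivots, which is less than $W$ whenever $m_2\ge2$.

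Our upper bounds depend on the feasibility of the points visited. They do not apply to the steps of the direct algorithm of [7], whose intermediate points are infeasible. They do bound the number of different related basic matrices at which it can terminate, over the nondegenerate right-hand sides on a line.

We have not determined the leading constant when three or more blocks have comparable sizes. If all blocks have size $a$, our results give

$$\sqrt{2a+2}\ \le\ \liminf_{n\to\infty}W^{1/n}\ \le\ \limsup_{n\to\infty}(W^*)^{1/n}\ \le\ 2\sqrt a .$$

The two ends agree only for $a=1$. Closing this gap is the main question left open.
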